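\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\Exp}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\val}{\mathtt{val}}
\newcommand{\EN}{\mathtt{EN}}
\newcommand{\Bnd}{\mathtt{Bnd}}
\newcommand{\Gain}{\mathtt{Gain}}
\newcommand{\MP}{\mathtt{MP}}
\newcommand{\src}{\mathrm{src}}
\newcommand{\trg}{\mathrm{trg}}
\newcommand{\OutMax}{\mathrm{Out}_{\Box}}
\newcommand{\OutMin}{\mathrm{Out}_{\Diamond}}
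\newcommand{\win}{\mathit{win}}
\newcommand{\lose}{\mathit{lose}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\NEXP}{\mathsf{NEXPTIME}}

\title{Eliminating Shift-Invariant Objectives from\\
Simple Stochastic Games with One Energy Counter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite simple stochastic games in which Maximizer must keep one
energy counter positive and also satisfy an arbitrary shift-invariant Borel
objective $X$. We show that $X$ can be eliminated. At every energy level, the
value equals the value of a plain energy game of exponential size, and this
game depends on $X$ only through one bit per end component. As the initial
energy grows, the value converges exponentially fast, with a bound on the rate
that does not depend on $X$.

Hence, for any class of instances closed under restriction to end components,
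energy-$X$ values can be approximated if and only if one qualitative problem
is decidable: whether $X$ can be won with positive probability from some state
while the total reward stays bounded from below. If $X$ is a conjunction of a
Muller condition and lower bounds on limit-inferior mean payoffs, we obtain
approximation in $\NEXP$, with rewards in binary. If the Muller condition is a
Streett condition, the value-1 and almost-sure problems are $\coNP$-complete.
\end{abstract}

\section{Introduction}\label{sec:intro}

\textbf{Background.}
In a \emph{simple stochastic game} (SSG), two perfectly informed opponents,
Maximizer and Minimizer, move a token through a finite graph, and at some
states the move is made by chance \cite{Shapley,Condon}. The usual ways to
express long-run correctness or performance in these games are
\emph{shift-invariant}, i.e., insensitive to any finite prefix of the play.
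Examples are parity, Rabin, Streett and Muller conditions, mean-payoff
conditions, and all their Boolean combinations.

The \emph{energy objective} \cite{CAHS} is of a different kind. Each transition
adds an integer to a counter, and Maximizer loses as soon as the counter ceases
to be positive. The value now depends on the counter, so there are infinitely
many configurations to consider. Values can be irrational \cite{BBEK}, and
comparing them with a threshold is at least as hard as the positivity problem
for linear recurrence sequences \cite{PB}. One therefore asks for
approximations.

\medskip\noindent\textbf{Energy-$X$.}
An \emph{energy-$X$ objective} is the conjunction of the energy objective with
a shift-invariant objective $X$. It describes a system that has a long-run task
and must never exhaust a resource. Dantam and Mayr \cite{DM23} showed how to
approximate the value when $X$ is a parity condition. They asked for which
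other $X$ this can be done, and named Rabin/Streett conditions and objectives
on multi-dimensional rewards as candidates. We answer this question about the
value for all shift-invariant Borel objectives.

\medskip\noindent\textbf{Previous work.}
Br\'azdil, Bro\v{z}ek, Etessami and Ku\v{c}era \cite{BBEK} approximate the
value of the plain energy objective in $\NEXP$, for rewards in unary. They
compute a level $N$ beyond which the value is $\eps$-close to its limit, and
then solve the finite game that tracks the counter up to $N$.
Dantam and Mayr \cite{DM23} carry this plan out for energy-parity. Their $N$ is
doubly exponential and their algorithm runs in 2-$\NEXP$, with one more
exponential for rewards in binary. To find $N$ they fix a finite-memory
strategy that is optimal in the limit of high energy. Its existence rests on
two properties of parity: the corresponding MDPs have optimal finite-memory
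strategies, and the complement of parity is submixing, so that these strategies
lift to games \cite{GK,MSTW21}. Other objectives lack these properties. Even
when lifting is possible it can cost exponentially more memory \cite{DM26}.

Qualitative questions have likewise been solved one objective at a time. For
energy-parity, the almost-sure and value-1 problems in MDPs \cite{MSTW17} and
the almost-sure problem in SSGs \cite{MSTW21} are in $\NP\cap\coNP$. For energy
combined with mean payoff there are results on non-stochastic games
\cite{BHRR}, on almost-sure winning in MDPs \cite{DM24}, and on the expected
mean payoff of strategies in MDPs that never risk running out of energy
\cite{BKN}. We know of no earlier approximation algorithm for this combination
in SSGs.

Without a counter, general reductions from quantitative to qualitative
questions are known for shift-invariant objectives \cite{GH,DGG}. They use the
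finiteness of the state space and do not apply to energy-$X$.

\medskip\noindent\textbf{Our contributions.}
Let $X$ be any shift-invariant Borel objective. Generalizing a notion from
\cite{MSTW21}, let $\Gain_X$ say that $X$ holds and that the total reward stays
bounded from below. For each end component of the game, record one bit: whether
$\Gain_X$ has positive value somewhere in the game restricted to that
component. We call this list of bits the \emph{profile} of $X$.

\begin{enumerate}
\item The profile determines the energy-$X$ value of every configuration
exactly. From the profile alone we build a plain energy game, of exponential
size, that has the same values.
\item A single level $N$ works for all $X$ simultaneously. It is singly
exponential in the size of the game, even for rewards in binary.
\item For classes of instances closed under restriction to end components,
energy-$X$ values can be approximated if and only if one can decide whether
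$\Gain_X$ has positive value at some state. In that case the value-1 and
almost-sure problems for energy-$X$ are decidable too.
\item For conjunctions of a Muller condition with any number of lower bounds on
limit-inferior mean payoffs, this gives approximation in $\NEXP$. For
energy-parity, that is one exponential below \cite{DM23} with unary rewards and
two exponentials below with binary rewards. With a Streett condition, the
value-1 and almost-sure problems are $\coNP$-complete.
\end{enumerate}

The first two results also hold for real-valued payoffs, such as the mean
payoff earned on survival. They assume nothing about memory or submixing, and
they both fail with two energy counters (Section~\ref{sec:conclusion}).

Our construction uses the idea of \emph{deflating} an end component to the
better of its staying value and its best exit. This idea comes from work on
value iteration for finite games \cite{KKKW,KMW}. End components in which all
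cycles have reward zero were treated in a related way for MDPs in
\cite{BBDGS}. The main new step is a comparison principle on the infinite space
of configurations (Lemma~\ref{lem:comparison}). It shows that, once the limit
values are known, these zero-reward components are the only ones that have to
be deflated.

\section{Preliminaries}\label{sec:prelim}

\textbf{Games and MDPs.}
An SSG $\G=(S,(S_\Box,S_\Diamond,S_\bigcirc),E,P)$ has a finite set $S$ of
states, divided among Maximizer ($\Box$), Minimizer ($\Diamond$) and chance
($\bigcirc$), and a finite set $E$ of transitions. A transition $e$ has a
source $\src(e)$, a target $\trg(e)$ and a reward $r(e)\in\Z$. Parallel
transitions are allowed, and every state has an outgoing transition. The
transitions leaving a random state have positive probabilities $P(e)$ that sum
to~$1$. A \emph{maximizing MDP} is an SSG in which Minimizer has no choices.

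The input game $\G$ has rational probabilities with common denominator $q$. We
put $n=|S|$ and $R=\max(1,\max_e|r(e)|)$. The size $|\G|$ is measured with all
numbers in binary, and we take $q\le 2^{|\G|}$. Auxiliary games may have real
probabilities.

\medskip\noindent\textbf{Strategies and measure.}
A \emph{play} is an infinite path $e_0e_1\ldots$ of transitions. A strategy
maps each finite path that ends in a state of its owner to a distribution over
the outgoing transitions. It is \emph{MD} if it is memoryless and
deterministic. Strategies $\sigma$ of Maximizer and $\pi$ of Minimizer,
together with a start state, induce a probability measure $\Prob_{\sigma,\pi}$
on plays, with expectation $\Exp_{\sigma,\pi}$.

\medskip\noindent\textbf{Objectives and payoff functions.}
A \emph{payoff} is a Borel function $f$ from plays to $[0,1]$. An
\emph{objective} is a Borel set of plays, which we identify with its indicator
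function. A payoff is \emph{shift-invariant} if $f(e_0e_1\ldots)=f(e_1\ldots)$
for all plays. For $k\in\Z$, the \emph{energy objective} $\EN(k)$ contains the
plays with $k+\sum_{i<m}r(e_i)>0$ for all $m\ge0$. It is empty for $k\le0$. The
set $\Bnd=\bigcup_k\EN(k)$ contains the plays whose total reward is bounded
from below. We write $\Gain_f=f\cdot\one_{\Bnd}$. If $f$ is shift-invariant
then so is $\Gain_f$.

\medskip\noindent\textbf{Determinacy.}
For every payoff $f$ and start state $s$ we have
$\sup_\sigma\inf_\pi\Exp_{\sigma,\pi}[f]=\inf_\pi\sup_\sigma\Exp_{\sigma,\pi}[f]$
\cite{Martin,MS}. This number is the \emph{value} $\val^\G_f(s)$. A strategy is
\emph{$\eps$-optimal} if it guarantees the value up to $\eps$. A Maximizer
strategy wins an objective \emph{almost surely} if it achieves probability~$1$
against every Minimizer strategy.

\medskip\noindent\textbf{Energy-$X$.}
Given $\G$ and a shift-invariant payoff $f$, we write
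\[
  v(s,k)=\val^\G_{f\cdot\one_{\EN(k)}}(s)
  \qquad\text{and}\qquad
  L(s)=\val^\G_{\Gain_f}(s).
\]
A pair $(s,k)$ is a \emph{configuration}. For a function $u$ on configurations,
let $Tu(s,k)$ be the maximum, the minimum or the $P$-weighted average of
$u(\trg(e),k+r(e))$ over the transitions $e$ leaving $s$, according to whether
$s$ is in $S_\Box$, $S_\Diamond$ or $S_\bigcirc$. The function $v$ is
nondecreasing in $k$ and vanishes for $k\le0$. Conditioning on the first move
gives the Bellman equation $v(s,k)=Tv(s,k)$ for $k\ge1$.

\medskip\noindent\textbf{End components.}
An \emph{end component} (EC) is a nonempty set $H\subseteq E$ that forms a
strongly connected graph on its set of states $S_H$, and contains all
transitions leaving the random states of $S_H$. Keeping only $S_H$ and $H$
yields an SSG $\G[H]$, in which \emph{both} players may have lost options. Let
$\OutMax(H)$ (resp.\ $\OutMin(H)$) be the set of transitions outside $H$ whose
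source is a Maximizer (resp.\ Minimizer) state of $S_H$. We call these
transitions \emph{exits}, even if their target lies in $S_H$.

An EC is \emph{balanced} if all its cycles have total reward $0$. Then all
paths in $H$ from $s$ to $t$ have the same reward $d_H(s,t)$, and
$|d_H(s,t)|\le(n-1)R$. Equivalently, $H$ has a \emph{level function}, i.e., a
map $h:S_H\to\Z$ with $h(\trg(e))=h(\src(e))+r(e)$ for all $e\in H$. On the
plays of a balanced EC we have $\Gain_f=f$.

\begin{definition}
The \emph{profile} of a shift-invariant payoff $f$ assigns to each EC $H$ the
number
\[
  b(H)=\max_{s\in S_H}\val^{\G[H]}_{\Gain_f}(s).
\]
\end{definition}

\begin{remark}\label{rem:known}
We use the following results on finite games with rational probabilities.
\begin{enumerate}
\item\label{k:01} If a shift-invariant objective has positive value at some
state, then it has value $1$ at some state \cite{C07}, \cite[Theorem~3.2]{GH}.
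So the profile of an objective has entries in $\{0,1\}$.
\item\label{k:bnd} For $\Bnd$, Maximizer has an MD strategy that is optimal
from every state \cite[Proposition~1]{BBE}. (That paper has rewards in
$\{-1,0,1\}$. Subdividing transitions gives the general case.)
\item\label{k:gk} If an objective is a shift-invariant subset of $E^\omega$
that contains every interleaving of any two of its members, i.e., its
complement is submixing, then Minimizer has an MD strategy that is optimal from
every state \cite{GK}.
\item\label{k:safe} For the \emph{safety} objective of avoiding a given state,
values are rational and both players have optimal MD strategies. In MDPs the
values can be computed in polynomial time \cite{Condon}.
\item\label{k:energy} In a game without random states, one of the players wins
$\EN(k)$ from a given state with an MD strategy. In one-player games it can be
decided in polynomial time whether Maximizer wins for a given $k$, and whether
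he wins for some $k$ \cite{BFLMS}.
\end{enumerate}
\end{remark}

We also need two standard facts. For a play from the configuration $(s,k)$, let
$(s_m,k_m)$ be the configuration after $m$ steps. Let $V_m=v(s_m,k_m)$ if
$k_0,\dots,k_m$ are all positive, and $V_m=0$ otherwise. Let
$V_\infty=f\cdot\one_{\EN(k)}$.

\begin{lemma}\label{lem:stop}
Let $\tau\le\infty$ be a stopping time. If $\pi$ is $\eps$-optimal from
$(s,k)$, then $\Exp_{\sigma,\pi}[V_\tau]\le v(s,k)+\eps$ for all $\sigma$. If
$\sigma$ is $\eps$-optimal from $(s,k)$, then
$\Exp_{\sigma,\pi}[V_\tau]\ge v(s,k)-\eps$ for all $\pi$.
\end{lemma}
\begin{proof}
Let Maximizer follow $\sigma$ until $\tau$ and then play $\eta$-optimally from
the configuration reached. By shift-invariance this earns at least
$\Exp_{\sigma,\pi}[V_\tau]-\eta$ against $\pi$. It earns at most
$v(s,k)+\eps$, and $\eta>0$ is arbitrary. The second claim is symmetric.
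\end{proof}

\begin{lemma}\label{lem:gfp}
In any SSG, let $u:S\times\Z\to[0,1]$ vanish for $k\le0$ and satisfy $u\le Tu$
for $k\ge1$. Then $u(s,k)\le\val_{\EN(k)}(s)$.
\end{lemma}
\begin{proof}
Let Maximizer always pick a successor that maximizes $u$. Then $u(s_m,k_m)$,
stopped when $k_m\le0$, is a submartingale. So $u(s,k)$ is at most the
probability that $k_0,\dots,k_m$ are all positive. Now let $m\to\infty$.
\end{proof}

\section{The Main Result}\label{sec:result}

Throughout, let
\begin{equation}\label{eq:K}
  K=4q\,\bigl((n+1)!\;q^n\,nR\bigr)^2 .
\end{equation}
This number depends only on $\G$, and $K\le2^{\mathcal O(|\G|^2)}$.

\begin{theorem}\label{thm:main}
Let $\G$ be an SSG and $f$ a shift-invariant Borel payoff with values in
$[0,1]$. Let $b$ be its profile.
\begin{enumerate}
\item\label{m:elim} There is an SSG $\G_b$ with $\mathcal O(n2^{|E|})$ states,
defined from $\G$ and $b$ alone, that has a state $\hat s$ for each $s\in S$
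such that
\[
  v(s,k)=\val^{\G_b}_{\EN(k)}(\hat s)\qquad\text{for all }k.
\]
\item\label{m:rate} For all $s\in S$ and $k\ge1$,
\[
  0\le L(s)-v(s,k)\le\exp(1-k/K).
\]
\item\label{m:approx} For every configuration $(s,k)$ and $\eps\in(0,1)$, one
can construct from $\G$ and $b$ a safety game with
$2^{\mathcal O(|\G|^2)}\cdot\log(2/\eps)$ states whose value $v'$ satisfies
$0\le v'-v(s,k)\le\eps$. As a function of $b$, the number $v'$ is nondecreasing
and $1$-Lipschitz in the maximum norm.
\end{enumerate}
\end{theorem}

This determines when approximation is possible. Consider a class $\mathcal C$
of finitely presented pairs $(\G,X)$, where $X$ is a shift-invariant objective.
We call $\mathcal C$ \emph{closed under restriction} if, given
$(\G,X)\in\mathcal C$ and an EC $H$, one can compute a presentation in
$\mathcal C$ of $\G[H]$ with the restriction of $X$.

\begin{theorem}\label{thm:char}
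If $\mathcal C$ is closed under restriction, then the following are equivalent.
\begin{enumerate}
\item It is decidable, given $(\G,X)\in\mathcal C$, whether $\Gain_X$ has
positive value at some state.
\item The value of $\EN(k)\cap X$ at $s$ can be computed up to $\eps$, given
$(\G,X)\in\mathcal C$, $s$, $k$ and a rational $\eps>0$.
\end{enumerate}
If they hold, then it is also decidable whether $\EN(k)\cap X$ has value $1$ at
$s$, and whether Maximizer wins it almost surely from $s$.
\end{theorem}

For a concrete class, let $r_1,\dots,r_d:E\to\mathbb Q$ be further reward
functions and let $\MP_j=\liminf_m\frac1m\sum_{i<m}r_j(e_i)$. Let
\begin{equation}\label{eq:X}
  X=\Phi\cap\bigcap_{j=1}^d\{\MP_j\rhd_j\theta_j\},
  \qquad \rhd_j\in\{\ge,>\},\quad\theta_j\in\mathbb Q .
\end{equation}
Here $\Phi$ is a Muller condition, given as a Boolean formula over the
statements ``$e$ is taken infinitely often''. This covers parity, Rabin and
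Streett conditions. A \emph{Streett} condition is a conjunction of clauses ``if
some transition of $A_i$ is taken infinitely often then so is some transition
of $B_i$''. All these data, including $d$, are part of the input, with numbers
in binary.

\begin{theorem}\label{thm:concrete}
Let $X$ be as in \eqref{eq:X}.
\begin{enumerate}
\item\label{c:approx} The approximation $v'$ of $\val^\G_{\EN(k)\cap X}(s)$
from Theorem~\ref{thm:main} is rational and can be computed in
$\NEXP$.\footnote{We use the convention of \cite{DM23}: the question whether
$v'\le c$, for a given rational $c$, is in $\NEXP$.} The running time is
polynomial in the bit sizes of $k$ and $\eps$.
\item\label{c:conp} For Streett conditions $\Phi$, the value-1 problem and the
almost-sure problem for $\EN(k)\cap X$ are $\coNP$-complete.
\item\label{c:exp} If $r_1$ has values in $[0,1]$, then the value of the payoff
$\MP_1\cdot\one_{\EN(k)\cap X}$ can be computed to any precision.
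\end{enumerate}
\end{theorem}

A bound that is independent of $X$ cannot come from fixing an arbitrary optimal
strategy for $\Gain_X$. Suppose that Maximizer repeatedly chooses between
earning $1$ and a fair bet of $\pm1$, and that $X$ allows the first option only
with frequency at most $\theta$. The memoryless optimal strategies for
$\Gain_X$ have drift $\mathcal O(\theta)$, and the energy that they need grows
without bound as $\theta\to0$. Maximizer does better by ignoring $X$ until he
has a large reserve. In a general game Minimizer can interfere with such a
plan. We therefore argue about value functions, in the following steps.

\begin{enumerate}
\item We show that $v(s,k)$ tends to $L(s)$, without any rate
(Section~\ref{sec:limit}).
\item We characterize $v$ by local inequalities that mention only $L$ and the
profile (Section~\ref{sec:comparison}).
\item We turn these inequalities into the plain energy game $\G_b$
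(Section~\ref{sec:elim}).
\item In $\G_b$, Maximizer has an optimal MD strategy for $\Bnd$. Fixing it
leaves an MDP with only $n$ relevant states, which gives the rate
(Section~\ref{sec:N}).
\item We unfold $\G_b$ up to the resulting level $N$
(Section~\ref{sec:unfold}).
\end{enumerate}
Theorems~\ref{thm:char} and~\ref{thm:concrete} are proved in
Section~\ref{sec:alg}.

\section{The Limit of High Energy Levels}\label{sec:limit}

In this section and the next two, $f$ is a fixed shift-invariant payoff. For
parity objectives the following lemma is due to \cite{MSTW21} in MDPs and to
\cite{DM23} in SSGs.

\begin{lemma}\label{lem:limit}
$\lim_{k\to\infty}v(s,k)=L(s)$ for every state $s$.
\end{lemma}
\begin{proof}
Write $\ell(s)$ for the limit. Since $\EN(k)\subseteq\Bnd$, we have
$\ell\le L$. For the converse, fix $\eps>0$. For $i\ge1$ let
$\eps_i=\eps2^{-i}$, and choose $\kappa_i>R$ such that
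$v(t,\kappa_i-R)\ge\ell(t)-\eps_i$ for all $t\in S$.

Minimizer plays in rounds. If round $i$ starts in state $t$, she forgets the
past and follows a strategy that is $\eps_i$-optimal from $(t,\kappa_i)$. The
round ends at the first time $\tau$ at which the reward collected during the
round is negative. Measure $V_\tau$ from the configuration $(t,\kappa_i)$. If
the round never ends then $V_\tau=f$, by shift-invariance. If it ends in state
$t'$ then $V_\tau\ge v(t',\kappa_i-R)\ge\ell(t')-\eps_i$.

Let $Y_0=\ell(s)$. Let $Y_i=\ell(t')$ if round $i$ is completed and ends in
$t'$, and $Y_i=f$ if one of the first $i$ rounds never ends. Fix any Maximizer
strategy. Conditioned on a history after which round $i$ starts in $t$,
Lemma~\ref{lem:stop} bounds the expectation of $Y_i$ by
$v(t,\kappa_i)+2\eps_i\le\ell(t)+2\eps_i$. Hence
$\Exp[Y_i]\le\Exp[Y_{i-1}]+2\eps_i$.

If all rounds end, then the total reward is unbounded from below and
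$\Gain_f=0$. Otherwise $Y_i=f$ for all large $i$. Thus
$\Gain_f\le\liminf_iY_i$, and Fatou's lemma gives
$\Exp[\Gain_f]\le\ell(s)+2\eps$.
\end{proof}

\section{A Comparison Principle}\label{sec:comparison}

The Bellman equation does not determine $v$, because it says nothing about
plays that stay forever among configurations of equal value. We add one
inequality for each balanced EC. Let $b$ be the profile of $f$. For a balanced
EC $H$ and $s\in S_H$, define
\[
  D_Hu(s,k)=\max\Bigl(\{b(H)\}\cup
  \bigl\{u\bigl(\trg(e),\,k+d_H(s,\src(e))+r(e)\bigr)\;\big|\;
  e\in\OutMax(H)\bigr\}\Bigr).
\]
Intuitively, this bounds what Maximizer can get if Minimizer stays in $H$. He
can stay too, or he can use one of his exits.

\begin{lemma}\label{lem:exit}
Let $H$ be a balanced EC.
\begin{enumerate}
\item\label{x:max} $v(s,k)\le D_Hv(s,k)$ for all $s\in S_H$ and all $k$.
\item\label{x:min} Let $h\ge1$ be a level function of $H$ with $v(s,h(s))=c$
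for all $s\in S_H$. If $v(\trg(e),h(\src(e))+r(e))>c$ for all
$e\in\OutMin(H)$, then $b(H)\le c$.
\end{enumerate}
\end{lemma}
\begin{proof}
Towards Item~\ref{x:max}, let $h(t)=k+d_H(s,t)$, and let $t_0\in S_H$ maximize
$v(t,h(t))$. Call the maximum $a$, so that $a\ge v(s,k)$. There is nothing to
prove if $a=0$, or if one of the exit terms in $D_Hv(s,k)$ is at least $a$. So
assume that all exit terms are at most $a-\eta$, for some $\eta\in(0,a]$. We
show that $b(H)\ge a$.

Let $\sigma$ be $\eps$-optimal from $(t_0,h(t_0))$. Let $\pi$ be any Minimizer
strategy in $\G[H]$, extended arbitrarily to histories that have left $H$. Let
$\tau$ be the time just after the first transition outside $H$. Almost surely,
if there is such a transition, it lies in $\OutMax(H)$. Before $\tau$ all
configurations have the form $(t,h(t))$. So $V_m\le a$ for $m<\tau$, and
$V_\tau\le a-\eta$ if $\tau<\infty$. Lemma~\ref{lem:stop} for $\min(\tau,m)$
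gives $a-\eps\le a-\eta\,\Prob_{\sigma,\pi}(\tau\le m)$. Hence
$\Prob_{\sigma,\pi}(\tau<\infty)\le\eps/\eta$.

Obtain a strategy $\sigma'$ in $\G[H]$ by moving the probability that $\sigma$
gives to exits onto some transition in $H$. Every finite path in $H$ is at
least as likely under $(\sigma',\pi)$ as under $(\sigma,\pi)$. So the same
holds for every Borel set of plays of $\G[H]$. Therefore
\[
  \Exp_{\sigma',\pi}[f]\;\ge\;
  \Exp_{\sigma,\pi}[V_\infty\one_{\tau=\infty}]\;\ge\;a-\eps-\eps/\eta .
\]
Since $\sigma'$ does not depend on $\pi$, and $\eps$ is arbitrary, $b(H)\ge a$.

Towards Item~\ref{x:min}, choose $\eta>0$ such that the listed exit values are
all at least $c+\eta$. Let $s\in S_H$, let $\pi$ be $\eps$-optimal from
$(s,h(s))$, and let $\sigma$ be any strategy in $\G[H]$. Since $h\ge1$, we have
$V_m=c$ for $m<\tau$. Also $V_\tau\ge c+\eta$ if $\tau<\infty$, and
$V_\infty=f$ if $\tau=\infty$. As before,
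$\Prob_{\sigma,\pi}(\tau<\infty)\le\eps/\eta$. Redirecting the exits of $\pi$
gives a strategy $\pi'$ in $\G[H]$ with
\[
  \Exp_{\sigma,\pi'}[1-f]\;\ge\;
  \Exp_{\sigma,\pi}[(1-V_\infty)\one_{\tau=\infty}]\;\ge\;1-c-\eps-\eps/\eta .
\]
So every state of $\G[H]$ has value at most $c$.
\end{proof}

We need the next lemma for two sets $I$ of energy levels. Either $I=\Z$, or all
rewards are $0$ and $I=\{1\}$. A function $u:S\times I\to[0,1]$ is a
\emph{subsolution} if it vanishes for $k\le0$ and satisfies, for $k\ge1$,
\[
  u(s,k)\le Tu(s,k),\qquad
  u(s,k)\le D_Hu(s,k)\quad\text{for all balanced $H$ with $s\in S_H$.}
\]
By the Bellman equation and Lemma~\ref{lem:exit}(\ref{x:max}), $v$ is a
subsolution.

\begin{lemma}[Comparison principle]\label{lem:comparison}
Let $u$ be a subsolution that is nondecreasing in $k$. Suppose that, for every
$\delta>0$, only finitely many configurations in $S\times I$ satisfy
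$u-v\ge\delta$. Then $u\le v$ on $S\times I$.
\end{lemma}
\begin{proof}
Suppose not. We maximize three quantities in turn, and arrive at a balanced EC
whose profile entry would have to be both large and small.

\emph{The gap and the value.}
By assumption, $u-v$ attains a maximum $\delta>0$, on a finite set $A_0$. Let
$a$ be the maximum of $u$ on $A_0$, let $A\subseteq A_0$ be the set where it is
attained, and put $c=a-\delta$. Since $u-v\le\delta$ everywhere,
\begin{equation}\label{eq:A}
  A=\{(s,k)\mid u(s,k)\ge a\text{ and }v(s,k)\le c\}.
\end{equation}
On $A$ we have $u=a$, $v=c$ and $k\ge1$.

Let $(s,k)\in A$ with $s$ random. From $u\le Tu$ and $v=Tv$, the average of
$u-v$ over the successor configurations is at least $\delta$. So they all lie
in $A_0$, and thus have $u\le a$. The average of $u$ over them is at least $a$.
So they all lie in $A$.

\emph{The width.}
By \eqref{eq:A} and the monotonicity of $u$ and $v$, for each state $s$ the set
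$\{k\mid(s,k)\in A\}$ is either empty or a finite interval
$[\alpha(s),\beta(s)]$. Let $U$ be the set of states whose interval is nonempty
and as long as possible. Call a transition $e$ from $s\in U$ to $t\in S$
\emph{tight} if
\[
  \text{(i)}\quad u(t,\alpha(s)+r(e))\ge a
  \qquad\text{and}\qquad
  \text{(ii)}\quad v(t,\beta(s)+r(e))\le c .
\]
In that case, \eqref{eq:A} and monotonicity show that the interval of $t$
contains $[\alpha(s)+r(e),\beta(s)+r(e)]$. It cannot be longer. Hence
\begin{equation}\label{eq:tight}
  t\in U,\qquad\alpha(t)=\alpha(s)+r(e),\qquad\beta(t)=\beta(s)+r(e).
\end{equation}
For $s\in U$ we know that $Tu(s,\alpha(s))\ge a$ and $Tv(s,\beta(s))=c$. This
gives the following.
\begin{itemize}
\item If $s\in S_\Box$, then all its transitions satisfy (ii) and at least one
satisfies (i). So $s$ has a tight transition, and its non-tight transitions
violate (i).
\item If $s\in S_\Diamond$, then all its transitions satisfy (i) and at least
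one satisfies (ii). So $s$ has a tight transition, and its non-tight
transitions violate (ii).
\item If $s\in S_\bigcirc$, then all successors of $(s,\alpha(s))$ and of
$(s,\beta(s))$ lie in $A$. So all its transitions are tight.
\end{itemize}

\emph{The contradiction.}
Take a bottom strongly connected component of the graph of tight transitions on
$U$, and let $H$ consist of all tight transitions leaving its states. Then $H$
is an EC, and none of its exits is tight. By \eqref{eq:tight}, both $\alpha$
and $\beta$ are level functions of $H$. In particular $H$ is balanced.

Let $s\in S_H$. Every exit of Maximizer violates (i), so all exit terms in
$D_Hu(s,\alpha(s))$ are smaller than $a$. Since
$a=u(s,\alpha(s))\le D_Hu(s,\alpha(s))$, we get $b(H)\ge a$. Every exit of
Minimizer violates (ii), so Lemma~\ref{lem:exit}(\ref{x:min}) with $h=\beta$
gives $b(H)\le c$. But $c<a$.
\end{proof}

\section{Eliminating the Objective}\label{sec:elim}

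We now build a game whose Bellman equations express the inequalities above.
Before each move, Minimizer gets extra options. She may name a balanced EC,
whereupon Maximizer must pick one of his exits or settle for its profile entry.
She may also move to a second layer in which rewards are ignored and every EC
can be named.

\begin{definition}\label{def:Gb}
Let $b$ assign a number in $[0,1]$ to each EC of $\G$. The game $\G_b$ has the
following parts. Rewards that are not specified are $0$.
\begin{enumerate}
\item \emph{Sinks and lotteries.} The state $\win$ has a loop with reward $0$,
and $\lose$ has a loop with reward $-1$. For each EC $H$, the random state
$[H]$ moves to $\win$ with probability $b(H)$ and otherwise to $\lose$.
Transitions of probability $0$ are omitted.
\item \emph{Limit layer.} For each $s\in S$ there are a Minimizer state
$\bar s$ and a copy $s^\infty$ of $s$. For each EC $H$ there is a Maximizer
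state $H^\infty$.
\begin{itemize}
\item From $\bar s$ one can move to $s^\infty$, or to any $H^\infty$ with
$s\in S_H$.
\item Each transition of $\G$ from $s$ to $t$ gives one from $s^\infty$ to
$\bar t$.
\item From $H^\infty$ one can move to $[H]$, or to $\bar t$ for the target $t$
of any $e\in\OutMax(H)$.
\end{itemize}
\item \emph{Energy layer.} For each $s\in S$ there are a Minimizer state
$\hat s$ and a copy of $s$, also written $s$. For each balanced EC $H$ and
$s\in S_H$ there is a Maximizer state $(H,s)$.
\begin{itemize}
\item From $\hat s$ one can move to $s$, to $\bar s$, or to any $(H,s)$.
\item Each transition $e$ of $\G$ from $s$ to $t$ gives one from $s$ to
$\hat t$, with reward $r(e)$.
\item From $(H,s)$ one can move to $[H]$. Each $e\in\OutMax(H)$ with target $t$
gives a transition from $(H,s)$ to $\hat t$, with reward
$d_H(s,\src(e))+r(e)$.
\end{itemize}
\end{enumerate}
Copies inherit their owner and their transition probabilities from $\G$. We
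call the states $\hat s$ and $\bar s$ \emph{checkpoints}, and write
$w_b(s,k)=\val^{\G_b}_{\EN(k)}(\hat s)$.
\end{definition}

All rewards in $\G_b$ have absolute value at most $nR$.

\begin{remark}\label{rem:lip}
A play of $\G_b$ meets at most one lottery, and no choices are made after it.
For fixed strategies, the probability of $\EN(k)$ is thus an affine function of
$b$ whose coefficients are nonnegative and sum to at most $1$. Hence $w_b(s,k)$
is nondecreasing and $1$-Lipschitz in $b$.
\end{remark}

\begin{lemma}\label{lem:elim}
Let $b$ be the profile of $f$. For all $s\in S$ and $k\ge1$,
\[
  \val^{\G_b}_{\EN(k)}(\bar s)=L(s)\qquad\text{and}\qquad w_b(s,k)=v(s,k).
\]
\end{lemma}
\begin{proof}
Consider the limit layer first. There the value does not depend on $k\ge1$.
Write $u(s,1)$ for the value of $\bar s$. Let $\G^0$ be $\G$ with all rewards
set to $0$, and give it the payoff $\Gain_f$, which is still defined from the
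original rewards. In $\G^0$ every EC is balanced, the profile is again $b$, and
the configuration $(s,1)$ has value $L(s)$.

The Bellman equations of the limit layer say that $u(s,1)$ is the minimum of
$Tu(s,1)$ and all $D_Hu(s,1)$, with the operators of $\G^0$. So $u$ is a
subsolution for $\G^0$, and Lemma~\ref{lem:comparison} with $I=\{1\}$ gives
$u\le L$. Conversely, $L$ is a subsolution for $\G^0$. Assign $L(s)$ to
$\bar s$, the corresponding numbers $TL$ and $D_HL$ to $s^\infty$ and
$H^\infty$, and their true values to the lotteries and sinks. Use these numbers
at all positive energy levels, and $0$ elsewhere. This function satisfies the
hypothesis of Lemma~\ref{lem:gfp}, so $L\le u$.

In the energy layer, the Bellman equations now read
\[
  w_b(s,k)=\min\bigl\{Tw_b(s,k),\;L(s),\;\textstyle\min_HD_Hw_b(s,k)\bigr\}
  \qquad(k\ge1),
\]
with the operators of $\G$, where $H$ ranges over the balanced ECs containing
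$s$. So $w_b$ is a subsolution and $w_b\le L$. It is nondecreasing in $k$,
being the value of an energy objective. By Lemma~\ref{lem:limit}, for each
$\delta>0$ only finitely many configurations satisfy $w_b-v\ge\delta$.
Lemma~\ref{lem:comparison} with $I=\Z$ gives $w_b\le v$.

Conversely, $v$ is a subsolution and $v\le L$. At positive energy levels, assign
$v$, $Tv$ and $D_Hv$ to the states $\hat s$, $s$ and $(H,s)$, respectively. Give
all other configurations their true values. Lemma~\ref{lem:gfp} applies and
yields $v\le w_b$.
\end{proof}

\section{Computing the Upper Bound $N$}\label{sec:N}

We first bound the probability of a large loss in MDPs, and then apply the
bound to $\G_b$.

\subsection{A bound for MDPs}

As in \cite{BBEK}, we derive a martingale from a linear program. We need a
bound that is polynomial in the magnitude of the rewards and independent of the
number of choices, so we give a direct proof.

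Here it is convenient to describe an MDP by \emph{actions}. An action $a$ is
available at a state $s_a$, and has a random outcome consisting of a reward
$\rho_a$ and a next state $t_a$. There are finitely many actions and outcomes.
At each step the controller picks an available action or stops for good. At a
state without actions it has to stop.

\begin{lemma}\label{lem:mdp}
Consider such an MDP on a set $S$ of $n$ states, with integer rewards in
$[-W,W]$, $W\ge1$, and probabilities that are multiples of $1/q$. Suppose that
from no state can the controller ensure, with probability $1$, that it never
stops and that the total reward is unbounded from below. Let
$\Delta=(n+1)!\,q^n$. Then, for every start state, strategy and $k\ge1$,
\[
  \Prob(\text{the total reward is at most $-k$ at some time})
  \;\le\;\exp\Bigl(1-\frac{k}{4q\Delta^2W^2}\Bigr).
\]
\end{lemma}
\begin{proof}
For $z\in\R^S$ let $\xi_a(z)=\rho_a+z(t_a)-z(s_a)$, and let
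\[
  \mathcal Z=\{z\mid\Exp[\xi_a(z)]\ge0\text{ for all actions }a\}.
\]

\emph{Step 1: $\mathcal Z$ is nonempty.}
A \emph{circulation} is a nonzero vector $\mu\ge0$, indexed by the actions,
such that $\sum_a\mu_a\Exp[\xi_a(z)]$ does not depend on $z$. Equivalently,
inflow equals outflow at each state. If the controller picks actions with
probabilities proportional to $\mu$, then the outflow is an invariant measure
of the resulting Markov chain. So its support is a union of recurrent classes.
On each class the mean payoff is almost surely the $\mu$-average of
$\Exp[\rho_a]$ over the actions of that class. By assumption it is not
negative. Thus $\sum_a\mu_a\Exp[\rho_a]\ge0$ for all circulations, and
$\mathcal Z\ne\emptyset$ by Farkas' lemma.

\emph{Step 2: actions without drift have no variance.}
Let $A_0$ be the set of actions $a$ with $\Exp[\xi_a(z)]=0$ for all
$z\in\mathcal Z$. By convexity we can fix $z\in\mathcal Z$ with
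$\Exp[\xi_a(z)]>0$ for all $a\notin A_0$. We claim that $\xi_a(z)=0$ for every
outcome of every $a\in A_0$.

The affine function $-\Exp[\xi_a(\cdot)]$ is nonnegative on $\mathcal Z$. By
the affine form of Farkas' lemma, it is a nonnegative combination of the
functions $\Exp[\xi_{a'}(\cdot)]$ and the constant $1$. So there is a
circulation $\mu$ with $\mu_a>0$ and
$\sum_{a'}\mu_{a'}\Exp[\xi_{a'}(z)]\le0$. All terms of this sum are
nonnegative, so they are all $0$. Play according to $\mu$ from $s_a$. Then the
sum of the variables $\xi(z)$ along the play is a martingale with bounded
increments, and $a$ is almost surely used infinitely often. If $\xi_a(z)$ had a
nonzero outcome, this martingale would almost surely fail to converge. It would
then almost surely have limit inferior $-\infty$ \cite[Theorem~4.3.1]{Durrett}.
It differs from the total reward by a bounded amount, which contradicts our
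assumption.

\emph{Step 3: a small solution.}
For $y\in\R$ and $x\in\R^S$ let $\zeta_a=y\rho_a+x(t_a)-x(s_a)$. Consider the
constraints
\[
  y\ge1,\qquad x\ge0,\qquad
  \zeta_a\ge0\ \text{ for each outcome of each }a\in A_0,\qquad
  q\,\Exp[\zeta_a]\ge1\ \text{ for }a\notin A_0 .
\]
They hold for large $y$ and $x=y\cdot(z-\min z)$. The feasible set lies in the
nonnegative orthant, so it has a vertex. The vertex solves a nonsingular system
of $n+1$ equations with integer coefficients. In absolute value, the
coefficients of $x$ are at most $q$, those of $y$ at most $qW$, and the
right-hand sides at most $1$. By Cramer's rule, $y\le\Delta$ and
$x\le\Delta W$. For this solution $|\zeta_a|\le2\Delta W$.

\emph{Step 4: an exponential supermartingale.}
Let $\gamma=1/(4q\Delta^2W^2)$. We use $\exp(-t)\le1-t+t^2$ for $|t|\le1$. For
$a\notin A_0$ it gives
\[
  \Exp[\exp(-\gamma\zeta_a)]\le1-\gamma/q+4\gamma^2\Delta^2W^2=1 .
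\]
For $a\in A_0$ the expectation is at most $1$ because $\zeta_a\ge0$. Let
$\Sigma_m$ be the sum of the variables $\zeta$ over the first $m$ steps. Then
$\exp(-\gamma\Sigma_m)$ is a nonnegative supermartingale that starts at $1$.
When the total reward is at most $-k$, we have $\Sigma_m\le-k+\Delta W$, and so
$\exp(-\gamma\Sigma_m)\ge\exp(\gamma k-1)$. The maximal inequality for
nonnegative supermartingales gives the claim.
\end{proof}

\subsection{A bound for SSGs}

\begin{lemma}\label{lem:rate}
Let $b$ be any vector as in Definition~\ref{def:Gb}. For all $s\in S$ and
$k'\ge k\ge1$,
\[
  w_b(s,k')-w_b(s,k)\le\exp(1-k/K).
\]
\end{lemma}
\begin{proof}
By Remark~\ref{rem:lip} we may assume that $b$ is rational. Let $\lambda$ be
the value function of $\Bnd$ in $\G_b$. Let $\sigma$ be an MD strategy that is
optimal for $\Bnd$ from every state (Remark~\ref{rem:known}(\ref{k:bnd})).

We define an MDP on $S$ whose controller is Minimizer. A state $t$ with
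$\lambda(\hat t)=0$ has no actions. At any other state $t$, the actions are the
ways in which Minimizer can get from $\hat t$ to the next checkpoint of the
energy layer when playing against $\sigma$. She can go through the copy $t$,
choosing its transition if she owns it. Or she can go through a state $(H,t)$
at which $\sigma$ picks an exit. Her remaining options lead to a lottery or to
the limit layer, and they count as stopping. This MDP has rewards in
$[-nR,nR]$, and its probabilities are multiples of $1/q$. It satisfies the
assumption of Lemma~\ref{lem:mdp}, because from every state $t$ that has an
action, $\sigma$ guarantees $\Bnd$ with probability at least
$\lambda(\hat t)>0$.

Fix any Minimizer strategy $\pi$ from $\hat s$. Let $Z$ be the event of
reaching a state with $\lambda=0$. For any $\eta>0$, Minimizer could switch at
that moment to a strategy that holds the probability of $\Bnd$ below $\eta$.
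Since $\sigma$ is optimal, $\lambda(\hat s)\le1-\Prob_{\sigma,\pi}(Z)$.

A play outside $Z$ never visits $\lose$, and all its nonzero rewards are
collected by actions of the MDP. If it violates $\EN(k)$, then the total reward
in the MDP drops to $-k$ or below. Lemma~\ref{lem:mdp} with $W=nR$ yields
\[
  \Prob_{\sigma,\pi}(\EN(k))\;\ge\;1-\Prob_{\sigma,\pi}(Z)-\exp(1-k/K)
  \;\ge\;\lambda(\hat s)-\exp(1-k/K).
\]
Finally, $\lambda(\hat s)\ge w_b(s,k')$, because $\EN(k')\subseteq\Bnd$.
\end{proof}

For $\eps\in(0,1)$ we put
\[
  N=K\cdot\bigl(1+\lceil\log_2(1/\eps)\rceil\bigr),
  \qquad\text{so that}\qquad\exp(1-N/K)\le\eps .
\]

\section{Unfolding the Game to Energy Level $N$}\label{sec:unfold}

The last step follows the pattern of \cite{BBEK,DM23}, but is applied to
$\G_b$. The safety game $\G_b[N]$ keeps the sinks, the lotteries and the limit
layer of $\G_b$. Each state $p$ of the energy layer is replaced by states
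$(p,j)$, for $1\le j<N$, that record the current energy. A transition into
$\hat t$ that would bring the energy to $0$ or below is redirected to $\lose$.
One that would bring it to $N$ or above is redirected to $\bar t$. Maximizer
wants to avoid $\lose$. The start state is $(\hat s,k)$ if $1\le k<N$, it is
$\bar s$ if $k\ge N$, and it is $\lose$ if $k\le0$. Let $v'$ be its value.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Item~\ref{m:elim} is Lemma~\ref{lem:elim}; for $k\le0$ both sides are $0$. For
Item~\ref{m:rate}, put $w_b=v$ in Lemma~\ref{lem:rate}, let $k'\to\infty$, and
use Lemma~\ref{lem:limit}.

Towards Item~\ref{m:approx}, the case $k\le0$ is trivial. If $k\ge N$ then
$v'=L(s)$ by Lemma~\ref{lem:elim}, and Item~\ref{m:rate} applies. Let
$1\le k<N$. Consider $\G_b$ with the objective $\EN(k)$, modified as follows.
If the play reaches some $\hat t$ with energy $j\ge N$ before the energy has
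run out, it ends with payoff $w_b(t,j)=v(t,j)$. By Lemma~\ref{lem:stop},
applied to $\G_b$ and the constant payoff $1$, this game still has value
$v(s,k)$. If we instead pay $L(t)$, which is the value of $\bar t$, we obtain a
game with value $v'$. By Item~\ref{m:rate}, this change raises the payoff of
each play by an amount in $[0,\eps]$. So $0\le v'-v(s,k)\le\eps$.

The game $\G_b[N]$ has $\mathcal O(n2^{|E|}N)$ states. Its value depends on $b$
as claimed, by the argument of Remark~\ref{rem:lip}.
\end{proof}

The level $N$ has to be exponential in $|\G|$ and linear in $\log(1/\eps)$,
already for $f=1$. For $m\ge2$, take one random state with loops of rewards
$+1$ and $-1$ and probabilities $\frac{m+1}{2m}$ and $\frac{m-1}{2m}$. This
game has size $\mathcal O(\log m)$, and
$L(s)-v(s,k)=\bigl(\frac{m-1}{m+1}\bigr)^k\ge\exp\bigl(-\frac{2k}{m-1}\bigr)$.

\section{Algorithmic Consequences}\label{sec:alg}

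\subsection{Arbitrary objectives}

Let $X$ be a shift-invariant objective with profile $b$. Let $\G_b^{\det}$ be
the non-stochastic energy game obtained from $\G_b$ by giving all random states
to Minimizer.

\begin{lemma}\label{lem:one}
$v(s,k)=1$ if and only if Maximizer wins $\EN(k)$ from $\hat s$ in
$\G_b^{\det}$.
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:main}(\ref{m:elim}) it suffices to consider $\EN(k)$ in
$\G_b$. A win in $\G_b^{\det}$ clearly gives value $1$. Conversely, by the
Bellman equation, Minimizer and chance cannot leave the set of configurations
of value $1$, and Maximizer need not leave it. All these configurations have
positive energy.
\end{proof}

Value $1$ does not imply almost-sure winning, even for energy-parity in MDPs
\cite{MSTW17}. As in \cite{MSTW17,MSTW21}, we handle almost-sure winning by
repeatedly deleting states. Let $\G_0=\G$. Let $\G_{i+1}$ be the subgame of
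$\G_i$ induced by the states at which $\EN(k)\cap X$ has value $1$ in $\G_i$
for some $k$. By the Bellman equation, the remaining Minimizer and random
states keep all their transitions, and the remaining Maximizer states keep at
least one. After at most $n$ steps the sequence stabilizes, at a possibly empty
game $\G_*$.

\begin{lemma}\label{lem:as}
Maximizer wins $\EN(k)\cap X$ almost surely from $s$ in $\G$ if and only if $s$
is a state of $\G_*$ and $(s,k)$ has value $1$ in $\G_*$.
\end{lemma}
\begin{proof}
Suppose that $\sigma$ wins almost surely from $(s,k)$ in $\G_i$. Every history
compatible with $\sigma$ ends in a configuration from which $\sigma$ still wins
almost surely. Such a configuration has value $1$. So $\sigma$ stays in
$\G_{i+1}$ and wins almost surely there. By induction it wins almost surely in
$\G_*$.

For the converse we work in $\G_*$, which only Maximizer could leave. Let
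$\Omega$ be its set of configurations of value $1$. Every state has value $1$
from some energy level on, so only finitely many configurations of positive
energy lie outside $\Omega$. Hence all values outside $\Omega$ are at most
$1-\eta$, for some $\eta>0$. By Lemma~\ref{lem:stop}, an $\eps$-optimal
strategy from a configuration $c\in\Omega$ leaves $\Omega$ with probability at
most $\eps/\eta$. Only moves of Maximizer can leave $\Omega$. Redirect them as
in the proof of Lemma~\ref{lem:exit}. For small $\eps$ this yields a strategy
$\sigma_c$ that never leaves $\Omega$ and guarantees $X$ with probability at
least $3/4$.

We now use the reset technique of \cite{GH,GK}. Maximizer follows $\sigma_c$
until the probability of $X$ that it guarantees after the current history drops
below $1/2$. He then starts afresh with $\sigma_{c'}$, where $c'\in\Omega$ is
the current configuration, and so on. Each round ends in a reset with
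probability at most $1/2$. Otherwise Minimizer could make $\sigma_c$ fail with
probability greater than $1/4$. So almost surely some round never ends. Against
any $\pi$, the conditional probability of $X$ under the strategy of that round
stays at least $1/2$ throughout. By L\'evy's zero-one law and shift-invariance,
$X$ holds almost surely. The play remains in $\Omega$, so the energy remains
positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Assume Item~1. By Remark~\ref{rem:known}(\ref{k:01}) and closure under
restriction, the profile is computable. Item~2 follows from
Theorem~\ref{thm:main}(\ref{m:approx}) and
Remark~\ref{rem:known}(\ref{k:safe}). Lemma~\ref{lem:one} and
Remark~\ref{rem:known}(\ref{k:energy}) let us decide whether a state has value
$1$ for a given $k$, or for some $k$. The profile of each $\G_i$ is a
restriction of the profile of $\G$. So $\G_*$ is computable, and
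Lemma~\ref{lem:as} decides almost-sure winning.

Assume Item~2. By Remark~\ref{rem:known}(\ref{k:01}), $\max_sL(s)$ is $0$ or
$1$. By Theorem~\ref{thm:main}(\ref{m:rate}), $\max_sv(s,3K)$ is accordingly
$0$ or at least $1-\exp(-2)>3/4$. Approximations up to $1/4$ distinguish the
two cases.
\end{proof}

\subsection{Muller conditions and mean payoffs}

It remains to compute the profile of the objectives in \eqref{eq:X}. The
following lemma is proved in Appendix~\ref{app:mdp}.

\begin{lemma}\label{lem:gainmdp}
Let $X$ be as in \eqref{eq:X}, with a Streett condition $\Phi$. For maximizing
MDPs it is decidable in polynomial time whether $\Gain_X$ has positive value at
some state.
\end{lemma}

\begin{lemma}\label{lem:cert}
Let $X$ be as in \eqref{eq:X}. The question whether $b(H)=0$ is in $\NEXP$. For
Streett conditions $\Phi$ it is in $\NP$.
\end{lemma}
\begin{proof}
Let $\Phi$ be a Streett condition, and consider an interleaving of two
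sequences in $\Gain_X$. The set of transitions that it takes infinitely often
is the union of the corresponding sets of the two sequences, so it satisfies
$\Phi$. Each of its prefixes is made up of one prefix of each sequence. So it
inherits $\Bnd$, and each $\MP_j$ is at least the smaller of the two original
values. By Remark~\ref{rem:known}(\ref{k:gk}), $b(H)=0$ holds if and only if
some MD strategy of Minimizer in $\G[H]$ leaves an MDP in which all states have
value $0$. Guess this strategy and apply Lemma~\ref{lem:gainmdp}.

For general $\Phi$, the latest appearance record \cite{GurH} gives a
deterministic parity automaton that recognizes $\Phi$ from each of its states.
It can be built in exponential time. Taking the product of $\G[H]$ with it
preserves values, and parity conditions are Streett conditions. Apply the first
part to the product.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:concrete}]
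Towards Item~\ref{c:approx}, $v'$ is rational because the entries of $b$ are
$0$ or $1$. To verify $v'\le c$, guess a $0/1$ vector $b'$ and certify each of
its zero entries by Lemma~\ref{lem:cert}. This ensures $b\le b'$. Then guess an
MD strategy of Minimizer in $\G_{b'}[N]$, and check that the resulting MDP has
value at most $c$. The test is sound because $v'$ is nondecreasing in $b$. It
is complete because one can guess $b'=b$.

Towards Item~\ref{c:conp}, suppose that $v(s,k)<1$. By Lemma~\ref{lem:one} and
Remark~\ref{rem:known}(\ref{k:energy}), Minimizer wins $\G_b^{\det}$ with an MD
strategy. If $v(s,k)<1$ for all $k$, then one MD strategy wins for all $k$,
since there are only finitely many. Such a strategy names at most $2n$ ECs, one
per checkpoint, and so it leaves a one-player energy game of polynomial size.
Guess the strategy and bits $b'(H)$ for the named ECs. Certify the zero bits by
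Lemma~\ref{lem:cert}, and solve the one-player game. This shows that both
``$v(s,k)<1$'' and ``$v(s,k)<1$ for all $k$'' are in $\NP$.

To refute almost-sure winning, guess a sequence of induced subgames
$\G=\G'_0,\dots,\G'_j$ with $j\le n$, in which Minimizer and random states keep
all their transitions. Certify that each state deleted from $\G'_i$ has value
less than $1$ in $\G'_i$ for all energy levels. Finally, check that $s$ has
been deleted, or certify that $(s,k)$ has value less than $1$ in $\G'_j$. This
is sound by the first paragraph of the proof of Lemma~\ref{lem:as}, and
complete by that lemma. So both problems are in $\coNP$. They are $\coNP$-hard
already for non-stochastic Streett games \cite{EJ}, with all rewards $0$ and
$k=1$.

Towards Item~\ref{c:exp}, let $b$ be the profile of $f=\MP_1\cdot\one_X$. For
rational $\theta\in(0,1]$, the objective $X_\theta=X\cap\{\MP_1\ge\theta\}$
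again has the form \eqref{eq:X}, so its profile is computable. If its entry at
$H$ is $1$ then $b(H)\ge\theta$, and if it is $0$ then $b(H)\le\theta$. Thus
bisection approximates $b$ to any precision. The Lipschitz bound in
Theorem~\ref{thm:main}(\ref{m:approx}) completes the proof.
\end{proof}

For Streett conditions the whole profile can be computed in deterministic
exponential time. Approximation then reduces to solving one safety game of
exponential size. The quasipolynomial algorithm for stochastic mean-payoff
games announced in the preprint \cite{OAI} would make this case run in
deterministic exponential time. None of our theorems depends on it.

\section{Conclusion \& Extensions}\label{sec:conclusion}

In an SSG with one energy counter, a shift-invariant objective affects the
values only through its profile. Once the profile is known, every question
about these values, exact or approximate, becomes a question about a plain
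energy game. Of the three properties of parity on which the proofs in
\cite{DM23} rely, only shift-invariance is needed for this.

\begin{itemize}
\item \emph{The restriction to one counter is necessary.} Take a single
Maximizer state with two loops $e$ and $e'$, whose rewards are $(1,-1)$ and
$(-1,1)$. For $M\ge1$, let $X_M$ say that the block $e^M$ occurs infinitely
often. If $\Gain$ requires both totals to be bounded from below, then all $X_M$
have the same profile: it is $1$ on $\{e,e'\}$ and $0$ on the two other ECs.
With initial energies $(k,k)$, the value is $1$ if $M\le2k-2$ and $0$
otherwise. So the profile does not determine the values, and no level $N$ works
for all $X$.
\item \emph{Memory.} Our results concern values and the existence of almost
surely winning strategies. They do not extend the memory bounds of \cite{DM23},
and no such bound can hold for all $X$, since $X$ alone may require infinite
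memory. It remains to determine how much more memory $\eps$-optimal play needs
for energy-$X$ than for $\Gain_X$.
\item \emph{Size.} The game $\G_b$ has states for every EC. We do not know
whether, for parity objectives, a plain energy game of polynomial size can
always match the values at all energy levels exactly.
\end{itemize}

\appendix
\section{Appendix for Section~\ref{sec:alg}}\label{app:mdp}

We prove Lemma~\ref{lem:gainmdp}. The use of transition frequencies and of ever
longer phases is standard for multiple mean payoffs \cite{BBCFK,CD16}. The
additional condition (W2) below accounts for $\Bnd$. It corresponds to the two
ways of winning $\Gain$ for parity objectives in \cite{MSTW17,MSTW21}.

Call an EC $C$ \emph{good} if $\Phi$ holds on the plays whose set of infinitely
often taken transitions is $C$. A \emph{flow} in $C$ is a vector
$x\in\R_{\ge0}^C$ with sum $1$, such that inflow equals outflow at every state
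and the outflow of each random state is split according to $P$. A good EC $C$
is a \emph{witness} if
\begin{itemize}
\item[(W1)] some flow $x$ in $C$ satisfies $r\cdot x\ge0$ and
$r_j\cdot x\rhd_j\theta_j$ for all $j$, and
\item[(W2)] $C$ is balanced, or some flow $y$ in $C$ satisfies $r\cdot y>0$.
\end{itemize}
If no flow $y$ in $C$ satisfies $r\cdot y>0$, then Farkas' lemma gives a vector
$z\in\R^{S_C}$ such that the \emph{reduced rewards}
$r_z(e)=r(e)+z(\trg(e))-z(\src(e))$ satisfy
\begin{equation}\label{eq:reduced}
\begin{aligned}
  r_z(e)&\le0&&\text{for each $e\in C$ leaving a non-random state},\\
  \textstyle\sum_{\src(e)=s}P(e)\,r_z(e)&\le0&&\text{for each random }s\in S_C .
\end{aligned}
\end{equation}
We show that $\Gain_X$ has positive value at some state if and only if there is
a witness, and then show how to find one.

\medskip\noindent\textbf{A witness is necessary.}
Fix a strategy under which $\Gain_X$ has positive probability. Almost surely
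the transitions taken infinitely often form an EC \cite{dA}. By the strong law
of large numbers, almost surely every limit point of the empirical transition
frequencies is a flow in that EC. Choose $C$ such that, with positive
probability, $\Gain_X$ holds and this EC is $C$. Call this event $F$. Then $C$
is good, and a limit point of the frequencies on a typical play in $F$
satisfies (W1).

Suppose that no flow in $C$ has $r\cdot y>0$, and take $z$ as in
\eqref{eq:reduced}. For each $m$, add up the reduced rewards from time $m$ on,
stopping just before the first transition outside $C$. By \eqref{eq:reduced}
this is a supermartingale with bounded increments. So it converges almost
surely on the event that it is bounded from below. On $F$, for large $m$, it is
never stopped and is bounded from below, and every transition of $C$ is taken
infinitely often. Hence $r_z=0$ on $C$, and $C$ is balanced.

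\medskip\noindent\textbf{A witness is sufficient.}
Let $x$ be as in (W1). Choose a flow $y$ that is positive on all of $C$, and
that satisfies $r\cdot y>0$ if $C$ is not balanced. This is possible because
the stationary flow of the uniformly random strategy in $C$ has full support,
and a small multiple of it can be mixed into the flow from (W2). For $m\ge1$
let $x_m=(1-\frac1m)x+\frac1my$. Let $\sigma_m$ choose transitions in
proportion to $x_m$. It induces an irreducible Markov chain on $S_C$ whose
transition frequencies are almost surely $x_m$.

Choose $\eps_m\to0$ with $r_j\cdot x_m>r_j\cdot x-\eps_m$ for all $j$. The
\emph{tracked rewards} of phase $m$ are the functions
$r_j-r_j\cdot x+\eps_m$, together with $r$ if $C$ is not balanced. Each has
positive mean under $\sigma_m$, so its partial sums tend to $+\infty$ almost
surely. Hence we can choose first numbers $c_m\ge0$, and then lengths $T_m$,
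such that from every state of $C$ the following holds with probability at least
$1-2^{-m}$. During $T_m$ steps of $\sigma_m$, every transition of $C$ is taken,
and each tracked sum stays at least $-c_m$ and ends at least at $c_{m+1}$.

Play $\sigma_m$ for $T_m$ steps, for $m=1,2,\ldots$ in turn. By the
Borel--Cantelli lemma, almost surely all but finitely many phases behave as
described. Then $\Phi$ holds because $C$ is good. From some phase on, the gain
of each phase covers the largest drop in the next one, so the tracked sums over
the whole play are bounded from below. This gives $\Bnd$, which is automatic if
$C$ is balanced. Since $\eps_m\to0$, it also gives $\MP_j\ge r_j\cdot x$ for
all $j$. Thus $\Gain_X$ holds almost surely.

\medskip\noindent\textbf{Finding a witness.}
Since $\Phi$ is a Streett condition, the union of two good ECs with a common
state is good. So the maximal good ECs inside any given set of transitions are
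disjoint. They can be computed in polynomial time in the usual way: decompose
into maximal ECs, delete $A_i$ from each one that does not meet $B_i$, and
repeat.

Every witness $C'$ lies in a maximal good EC $C$. If $C$ has a flow with
$r\cdot y>0$, then $C$ is a witness too. So in this case it suffices to test
(W1) on $C$.

Otherwise $C'$ must be balanced, with some level function $h$. Compute $z$ as
in \eqref{eq:reduced}, and let $C_0=\{e\in C\mid r_z(e)=0\}$. On $C'$, the
reduced reward of a transition is the change of $h+z$ along it. Consider a
state at which $h+z$ is minimal on $S_{C'}$. By \eqref{eq:reduced}, all its
successors in $C'$ are minimal too. As $C'$ is strongly connected, $h+z$ is
constant, and so $C'\subseteq C_0$. Conversely, every EC inside $C_0$ is
balanced. So it suffices to test (W1) on the maximal good ECs inside $C_0$.

All these tests are linear programs of polynomial size, where strict
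inequalities are handled by maximizing a common slack. \qed

\end{document}
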